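# How Many Equilibria Does Multi-agent Inverse Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent inverse reinforcement learning (MAIRL) seeks incentives that remain valid when the environment changes. Freihaut and Ramponi showed that multiple equilibria obstruct this goal, and they identified only averaged or separable rewards. We determine how many observed environments overcome each obstacle, for any number of players and any equilibrium selection.

For $d$-dimensional linear rewards, $\Theta\big((d\log(N/\varepsilon)+\log(1/\delta))/\varepsilon\big)$ Nash demonstrations are necessary and sufficient to output, with confidence $1-\delta$, an exact Nash equilibrium of the true game in a $1-\varepsilon$ fraction of new environments. Here $N$ counts one-step deviations. Learners that retain only the feasible reward set need exponentially many demonstrations. For entropy-regularized experts, we find the exact number of generic environments that identify the full joint-action reward. The same argument settles an open question of Liu and Lin.

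## 1 Introduction

Models of traffic, markets and robot teams need a reward for every participant, and these rewards are seldom known. Inverse reinforcement learning (IRL) infers them from behavior [Ng and Russell, 2000]. Its main advantage over imitation is transfer: a reward can be reused when the dynamics change. Since many rewards explain the same behavior, much recent theory studies the set of all of them, the *feasible reward set* [Metelli et al., 2021].

Freihaut and Ramponi [2025] carried this program to Markov games and found a new difficulty. A feasible reward keeps the observed equilibrium but may create others, whose Nash gap in the true game is of order $(1-\gamma)^{-1}$. They turn to entropy regularization to make the equilibrium unique. In general it does not: the $2\times2$ game that pays both players 1 for matching and 0 otherwise has three regularized equilibria at every temperature below $1/2$. The basic question therefore remains.

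> (Q1) *Can we learn to play an equilibrium of the true game in new environments, without knowing how the experts select among equilibria?*

We show that we can, and we determine the minimax number of demonstrations up to a universal constant (Theorems 3.4 and 3.5). No regularization, uniqueness, coverage or identifiability is assumed. The learner must use more than the feasible reward set. That set suffices for one agent, but with two agents, relying on it alone costs exponentially many demonstrations (Theorem 3.3).

Producing one equilibrium is weaker than knowing the game. This leads to a second question.

> (Q2) *How many environments identify the complete rewards, when all players respond in equilibrium?*

Freihaut and Ramponi give rank conditions for averaged and separable rewards. Liu and Lin [2026] treat joint-action rewards, but choose the opponents' policies as part of the design. We vary only the dynamics and allow any regularized equilibrium in each environment. We obtain an exact threshold: identification always fails below it and holds generically from it onward (Theorem 4.1). For two players with $A$ actions each and at least $A$ states, the threshold is $A+2$. We also prove that Liu and Lin's lower bound for a single transition kernel is always attained, which they left open (Theorem 4.2).

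Appendix A discusses related work.

## 2 Preliminaries

**Markov games.** There are $n$ players, a finite state space $\mathcal S$ and a finite joint action space $\mathcal A=\prod_i\mathcal A^i$. An *environment* $E=(P,\gamma)$ consists of a transition kernel and a discount factor $\gamma\in(0,1)$. The rewards $R^i:\mathcal S\times\mathcal A\to\mathbb R$ are the same in all environments. A profile $\pi=(\pi^i,\pi^{-i})$ consists of independent stationary policies, with value functions $V^{i,\pi}$ and $Q^{i,\pi}$.

In Section 3 some states may be *terminal*: they are absorbing, pay their reward every period, and offer no choices. We write $N$ for the number of non-terminal states times $\sum_i|\mathcal A^i|$.

**Reward function.** In Section 3, $R^i_\theta(s,a)=\langle\phi^i(s,a),\theta\rangle$, with known features and unknown $\theta\in\mathbb R^d$. Unrestricted rewards are the case $d=n|\mathcal S||\mathcal A|$.

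**Nash equilibrium.** Define the Nash gap and the largest one-step gain by

$$\mathrm{Gap}_\theta(E,\pi)=\max_{i,s,\tilde\pi^i}\big[V^{i,(\tilde\pi^i,\pi^{-i})}(s)-V^{i,\pi}(s)\big],$$

$$\mathrm{Adv}_\theta(E,\pi)=\max_{i,s,a^i}\big[\mathbb E_{a^{-i}\sim\pi^{-i}(s)}Q^{i,\pi}(s,a)-V^{i,\pi}(s)\big].$$

A Nash equilibrium is a profile with gap zero. Monotonicity and contraction of each player's Bellman operator give

$$0\le\mathrm{Adv}_\theta\le\mathrm{Gap}_\theta\le\mathrm{Adv}_\theta/(1-\gamma).\tag{1}$$

For fixed $(E,\pi)$, $\mathrm{Adv}_\theta$ is a maximum of $N$ linear functions of $\theta$.

**Entropy-regularized games.** At temperature $\lambda>0$, a fully mixed profile is a *quantal response equilibrium* (QRE) if there are functions $V^j$ such that, for all $j,s,a^j$,

$$\mathbb E_{a^{-j}\sim\pi^{-j}(s)}\Big[R^j(s,a)+\gamma\sum_{s'}P(s'|s,a)V^j(s')\Big]=V^j(s)+\lambda\log\pi^j(a^j|s).\tag{2}$$

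For a single $j$, equation (2) says that $\pi^j$ is the regularized best response and $V^j$ is its value.

**Multi-agent inverse reinforcement learning.** The learner receives independent pairs $(E_t,\pi_t)$, $t\le m$, from an unknown distribution $\mathcal D$. We assume only that $\mathrm{Gap}_{\theta^*}(E,\pi)=0$ almost surely, where $\theta^*$ is the true parameter. The experts may thus follow any fixed, possibly randomized, selection rule. The feasible reward set is

$$\mathcal F=\{\theta:\mathrm{Gap}_\theta(E_t,\pi_t)=0\text{ for all }t\le m\}.$$

## 3 Feasible rewards and transfer in multi-agent systems

This section answers (Q1) under the following criterion.

**Definition 3.1 (Optimality criterion).** A learner returns a possibly randomized rule $f$ from environments to profiles. Its error is $\Pr[\mathrm{Gap}_{\theta^*}(E,f(E))>0]$ for a fresh environment from $\mathcal D$. The learner is *$(\varepsilon,\delta,m)$-correct* if, for all $\theta^*$ and $\mathcal D$ as above, $m$ demonstrations give error at most $\varepsilon$ with probability at least $1-\delta$.

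### 3.1 Limits of the feasible reward set

One might hope to select a feasible reward with no spurious equilibria. This is impossible even with unlimited data.

**Proposition 3.2.** *There are two zero-sum rewards and four demonstrations, each an equilibrium under both rewards, with the following property. For every feasible reward $\hat R$, one of the two true rewards assigns Nash gap $\gamma/(1-\gamma)$ to an equilibrium of $\hat R$ in two of the four environments.*

Keeping the whole feasible set does not solve the problem at any reasonable sample size.

**Theorem 3.3.** *For every $d\ge2$ there is a $d$-dimensional class of two-player zero-sum games with $N=5$ such that the following holds. Suppose a learner's output depends only on $\mathcal F$, the new environment and private randomness, and $m+1\le e^{(d-1)/8}/6$. Then, for some $\theta^*\in[-1,1]^d$ and $\mathcal D$, its output has Nash gap at least $\gamma/(16(1-\gamma))$ with probability at least $1/3$.*

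This is a multi-agent phenomenon. For $n=1$, any point in the relative interior of $\mathcal F$ transfers at the rate obtained below (Appendix B).

### 3.2 An optimal learner

In a single new environment, every profile may be rejected by some feasible reward. But with high probability, no feasible reward rejects the experts' profile in *many* new environments. We therefore plan for several environments together.

Fix a tolerance $\eta\ge0$ and let $\ell_\theta(E,\pi)=\mathbf 1\{\mathrm{Adv}_\theta(E,\pi)>\eta\}$. Exact equilibria correspond to $\eta=0$.

**Algorithm 1 (Joint planning).** The input is $m$ demonstrations, with $m$ even, and $m$ further environments $E'_1,\dots,E'_m$ from $\mathcal D$. Set $\mathcal F_\eta=\{\theta:\ell_\theta(E_t,\pi_t)=0\text{ for all }t\le m\}$. Given a new environment $E$:

1. Draw $t$ uniformly from $\{m/2+1,\dots,m\}$.
2. Put $E'_1,\dots,E'_{t-1},E$ in uniformly random order, and call the result $\tilde E_1,\dots,\tilde E_t$.
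3. Using a fixed tie-breaking rule, choose
$$(\tilde\pi_1,\dots,\tilde\pi_t)\in\arg\min\ \max_{\theta\in\mathcal F_\eta}\ \sum_{j\le t}\ell_\theta(\tilde E_j,\tilde\pi_j).$$
4. Return the profile assigned to $E$.

The objective is integer-valued and semialgebraic in the data. A minimizer therefore exists and can be selected measurably.

**Theorem 3.4 (Sample complexity).** *Let $m\ge d$, let $\mathcal D$ be any distribution of pairs, and fix $\theta\in\mathbb R^d$. With probability at least $1-\delta$, either $\theta\notin\mathcal F_\eta$ or Algorithm 1 satisfies*

$$\Pr[\ell_\theta(E,f(E))=1]\le\varepsilon_m:=\frac8m\Big(d\log_2\frac{2emN}{d}+2\log_2\frac3\delta\Big).$$

For Nash experts, $\theta^*\in\mathcal F_0$ almost surely. The further environments can come from demonstrations whose policies we discard. Definition 3.1 is therefore met with

$$O\Big(\frac{d\log(N/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big)$$

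demonstrations. Beyond $d$, the numbers of players, states and actions enter only through $\log N$. Every term is necessary, including both logarithmic factors multiplying $d$.

**Theorem 3.5 (Lower bound).** *There is a universal $c_0>0$ such that, for all $d\ge3$, $N\ge5$, $\varepsilon\le1/16$ and $\delta\le1/8$, some $d$-dimensional class of two-player zero-sum games with at most $N$ deviations forces every $(\varepsilon,\delta,m)$-correct learner to have*

$$m\ge c_0\,\frac{d\log(N/\varepsilon)+\log(1/\delta)}{\varepsilon}.$$

*This holds even if the distribution of environments is known and all demonstrations are pure.*

**Estimated policies and dynamics.** Call an estimate $(\hat P,\hat\pi)$ *$\xi$-accurate* if $\|\hat P-P\|_1\le\xi$ at every state-action pair and $\sum_i\|\hat\pi^i-\pi^i\|_1\le\xi$ at every state.

**Corollary 3.6 (Error propagation).** *Let $\gamma$ be common to all environments and let $|R^i_{\theta^*}|\le R_{\max}$. Suppose all inputs, including the new environment, are estimated independently by one procedure that is $\xi$-accurate with probability at least $1-\delta/m$. Take $\eta=4\xi R_{\max}/(1-\gamma)^2$. With probability at least $1-2\delta$, the learned rule has true Nash gap at most $6\xi R_{\max}/(1-\gamma)^3$, except with probability $\varepsilon_m+\delta/m$.*

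**Computation.** Algorithm 1 is not claimed to be efficient. There is an obstacle even in games whose equilibria are easy to compute once the reward is known.

**Proposition 3.7.** *A polynomial-time learner meeting Definition 3.1 for two-player zero-sum games would yield a randomized polynomial-time improper PAC learner for DNF formulas.*

No such DNF learner exists under the local pseudorandom generator assumption of Daniely and Vardi [2021].

## 4 Identifiability in multi-agent games

We turn to (Q2). There are no terminal states, $S=|\mathcal S|\ge2$, and every player has at least two actions. The temperature and the discount factors $\gamma_1,\dots,\gamma_K$ are known and arbitrary.

For each player $j$, fix a subspace $\Phi^j\subseteq\mathbb R^{\mathcal A^{-j}}$ containing the constants, and let

$$\mathcal R^j=\{R^j:R^j(s,a^j,\cdot)\in\Phi^j\text{ for all }s,a^j\}.$$

Taking the full space imposes no restriction on the reward. Consider observations $(P_k,\gamma_k,\pi_k)$, $k\le K$, that satisfy (2) for player $i$. They *identify* $R^i$ if every member of $\mathcal R^i$ that explains them differs from $R^i$ by a constant.

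Write $A=|\mathcal A^i|$ and $B=\dim\Phi^i$, and define

$$K_i^*=B+\max\Big\{\Big\lceil\frac{B}{A-1}\Big\rceil,\ \Big\lceil\frac{B-1}{S-1}\Big\rceil\Big\}.$$

**Identification from equilibrium play.** "Almost every" refers to Lebesgue measure on $\prod_j\mathcal R^j$ and on products of simplices.

**Theorem 4.1 (Exact threshold).**

*(a) If $K<K_i^*$, no $K$ observations identify $R^i$.*

*(b) Let $K\ge K_i^*$. For every reward $R$ and almost every $(P_1,\dots,P_K)$, every choice of one QRE per environment identifies $R^i$, provided no opponent's value function is constant across states in any of these QREs.*

*(c) For almost every $(R,P_1,\dots,P_K)$, no QRE gives any player a constant value function.*

Thus $\max_iK_i^*$ generic environments identify all the rewards of a generic game, under every equilibrium selection. The rewards are found by solving the linear equations (2). The recovered game then has exactly the true Nash equilibria and QREs in every environment.

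The threshold is at most $2B$. For one player it equals 2. For sums of pairwise interactions, $B=1+\sum_{j\ne i}(|\mathcal A^j|-1)$, so it grows linearly in the number of players.

The proviso in (b) cannot be dropped. If rewards do not depend on the state, repeating a QRE of the stage game is a QRE in every environment. Such observations involve only one average of the reward over the opponents' actions.

The difficulty in (b) is that the opponents' policies are implicit and multivalued functions of the kernel. We show that, near every admissible equilibrium, these policies and player $i$'s induced dynamics can be varied independently. This reduces the theorem to a rank problem, which we solve with Rado's theorem.

**Identification under a single kernel.** Liu and Lin [2026, Section 3.3] fix one kernel and choose the opponents' policies freely. When $\Phi^i$ is the full space, potential shaping prevents identification. For a proper subspace they show that $K_i^*$ policies are necessary and $B+\lceil(SB-1)/(S-1)\rceil$ are sufficient. They verify in 47 cases that the lower bound is attained and leave the general case open.

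**Theorem 4.2.** *Let $\Phi^i\ne\mathbb R^{\mathcal A^{-i}}$ and fix $\gamma\in(0,1)$. For almost every kernel $P$ and almost every $K_i^*$ product policies of the opponents, the regularized best responses of player $i$ identify $R^i$.*

## 5 Conclusion and future work

Equilibrium selection prevents neither transfer nor generic identification. Transfer from Nash demonstrations needs a number of environments linear in the reward dimension, provided the learner uses more than the feasible set. Identification from regularized demonstrations has the exact threshold $K_i^*$.

**Distribution shift.** Theorem 3.4 concerns environments from the training distribution. It returns a true equilibrium, which need not be the one the experts would choose.

**Efficient algorithms.** Proposition 3.7 leaves open which structured classes of games admit efficient transfer.

**Conditioning.** Theorems 4.1 and 4.2 assume exact policies and give no bound on noise amplification. Liu and Lin show that it is severe when the opponents' policies are close together.

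## Contents of Appendix

Appendix A covers related work. Appendices B and C prove the positive and negative results of Section 3. Appendix D proves the results of Section 4, and Appendix E collects standard tools.

## A Related work

**Inverse learning in games.** Freihaut and Ramponi [2025] and Barbara et al. [2026] estimate feasible sets. Liao et al. [2025] give rank conditions for regularized zero-sum games, and Bergerault et al. [2026] probe a follower by controlling a leader. Bertsimas et al. [2015] bound how often future observations fail to be approximate equilibria of a fitted model. Definition 3.1 asks for the reverse inclusion, that the learner's output be a true equilibrium. Fatemi et al. [2026] give tight generalization bounds for a single optimizer.

**Learning from correct demonstrations.** Definition 3.1 is an instance of learning when several answers are correct. Joshi et al. [2026] treat finite classes, Dewasurendra [2026] treats continuous reward classes, and Hanneke et al. [2026] characterize learnability. Applying the method of Joshi et al. to a net of bounded rewards would already give *approximate* equilibria. Our contributions here are the exact-equilibrium guarantee, its matching lower bound, and the separations for feasible sets and computation.

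The proof of Theorem 3.4 combines existing ideas: minimax planning over rewards [Syed and Schapire, 2007], double sampling [Blumer et al., 1989], and the forward and backward martingale argument of Aden-Ali et al. [2023]. The factor $d\log N$ parallels multi-instance learning [Sabato and Tishby, 2012].

**Identifiability.** Varying the environment to identify one agent's reward was studied by Amin and Singh [2016], Cao et al. [2021] and Rolland et al. [2022]. The closest work is Liu and Lin [2026]. The classes $\mathcal R^j$ and both dimension counts in Theorem 4.1(a) appear there. We prove that these counts are sufficient and that equilibrium responses supply the required variation. Dimension counting on equilibrium manifolds is a standard technique; see Doraszelski and Escobar [2010].

## B Proofs for Section 3.2

**Proof of Theorem 3.4.** Let $Z_t=(E_t,\pi_t)$. Complete each further environment to a pair $Z'_t=(E'_t,\pi'_t)\sim\mathcal D$, whose profile the learner does not see. Define

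$$M=\max_{\theta'\in\mathcal F_\eta}\sum_{t\le m}\ell_{\theta'}(Z'_t).$$

*Step 1: $M$ is small.* The losses of $\theta'$ on all $2m$ pairs are determined by $2mN$ affine inequalities. By Lemma E.1 there are at most $(2emN/d)^d$ loss patterns.

Swap each $Z_t$ with $Z'_t$ independently with probability $1/2$. This preserves the joint law. A fixed pattern with more than $k$ ones has all of them in the primed sample with probability at most $2^{-k}$. Hence, with probability at least $1-\delta/3$,

$$M\le d\log_2(2emN/d)+\log_2(3/\delta).\tag{3}$$

*Step 2: a leave-one-out bound.* Condition on $Z_1,\dots,Z_m$ and suppose $\theta\in\mathcal F_\eta$. Let $h(E'_1,\dots,E'_{t-1};E)$ be the probability, over the shuffle, that the profile assigned to $E$ has $\ell_\theta=1$. It is symmetric in its first $t-1$ arguments.

For the list $E'_1,\dots,E'_t$, the unseen profiles achieve objective value at most $M$, so the minimizer does too. Since $\theta\in\mathcal F_\eta$ and the shuffled list has the same law whichever entry is regarded as new,

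$$\sum_{j\le t}h\big((E'_r)_{r\le t,\,r\ne j};E'_j\big)\le M.\tag{4}$$

*Step 3: concentration.* Put $X_t=h(E'_1,\dots,E'_{t-1};E'_t)$ and $\Lambda=\ln(3/\delta)$. Sums below run over $m/2<t\le m$.

Let $\mathcal H_t$ be generated by the multiset $\{Z'_1,\dots,Z'_t\}$ and by $Z'_{t+1},\dots,Z'_m$. These fields increase as $t$ decreases, and $X_t$ is $\mathcal H_{t-1}$-measurable. Exchangeability and (4) give $\mathbb E[X_t\mid\mathcal H_t]\le M/t$. Since $\sum1/t\le1$, Lemma E.2 gives

$$\sum X_t\le2M+\Lambda$$

with probability at least $1-\delta/3$. Applying the other half of that lemma in forward time gives, with the same probability,

$$\sum\mathbb E[X_t\mid Z'_1,\dots,Z'_{t-1}]\le2\sum X_t+2\Lambda.$$

The left side is $m/2$ times the error of the learned rule. That error is therefore at most $8(M+\Lambda)/m$. Combining this with (3) proves the theorem. ∎

**Proof of Corollary 3.6.** Subtracting Bellman equations shows that a change of size $\xi$ in either the kernel or the profile changes every value by at most $\zeta=\xi R_{\max}/(1-\gamma)^2$. An accurate demonstration thus has gap at most $4\zeta=\eta$ in its estimated environment. By (1), $\theta^*\in\mathcal F_\eta$ with probability at least $1-\delta$.

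Apply Theorem 3.4 to the distribution of estimated pairs. If the new environment is accurately estimated and the output has loss zero, its true gap is at most $\eta/(1-\gamma)+2\zeta\le6\zeta/(1-\gamma)$. ∎

**The single-agent case.** Let $n=1$ and let $\hat\theta$ lie in the relative interior of the convex set $\mathcal F$. Then $\hat\theta=\alpha\theta^*+(1-\alpha)\theta'$ for some $\theta'\in\mathcal F$ and $\alpha\in(0,1)$.

By the pattern count above and the $\varepsilon$-net bound of Blumer et al. [1989], with probability at least $1-2(2emN/d)^d2^{-\varepsilon m/2}$, each $\theta'\in\mathcal F$ rejects a fresh demonstration with probability at most $\varepsilon$. Suppose the fresh demonstration is optimal for both $\theta^*$ and $\theta'$. Since values are linear in the parameter, every policy optimal for $\hat\theta$ is then optimal for both.

## C Hardness results

**Proof of Proposition 3.2.** There is one decision state $s_0$ and two terminal states $\sigma\in\{\pm1\}$. For $\theta\in\{\pm1\}$, player 2 earns $\theta\sigma$ in state $\sigma$ and zero in $s_0$. Player 1 earns the negative.

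Player 1 chooses a row in $\{0,1\}$, and player 2 chooses pass or test. In environment $E_{b,\sigma}$, the pair $(1-b,\text{test})$ leads to $\sigma$. Every other pair leads to a uniformly random terminal state. The demonstration $(b,\text{pass})$ is an equilibrium for both values of $\theta$.

Feasibility forces

$$\hat R^1(s_0,0,\text{pass})=\hat R^1(s_0,1,\text{pass}),\qquad \hat R^2(s_0,b,\text{test})\le\hat R^2(s_0,b,\text{pass})\quad(b=0,1).$$

Let $\sigma$ minimize $\hat R^2$ over terminal states. For both $b$, the profile $(1-b,\text{pass})$ is then an equilibrium of $\hat R$ in $E_{b,\sigma}$. Under $\theta=\sigma$, player 2 gains $\gamma/(1-\gamma)$ by testing. ∎

**The inspection game.** The remaining proofs share one construction. There is one decision state, together with terminal states $\bot$ and $(j,\pm)$ for $j\le d$. Player 2 earns $\pm\theta_j$ in $(j,\pm)$ and zero elsewhere. Player 1 earns the negative.

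An environment is specified by two lists $\mathcal U_0,\mathcal U_1$ of $k$ vectors in the $\ell_1$ unit ball, padded with zeros if needed. Player 1 chooses a row $b\in\{0,1\}$. Player 2 passes or tests one entry of one list. If she tests an entry $u$ of the chosen row's list, play moves to $(j,\operatorname{sign}u_j)$ with probability $|u_j|$. All remaining probability goes to $\bot$. Such a test is worth $\frac{\gamma}{1-\gamma}\langle u,\theta\rangle$ to her, and $N=2k+3$.

Call row $b$ *safe* if $\langle u,\theta\rangle\le0$ for all $u\in\mathcal U_b$.

**Lemma C.1.** *The profile $(b,\mathrm{pass})$ is an equilibrium exactly when $b$ is safe. Suppose $b$ is safe and $\langle u,\theta\rangle=\kappa>0$ for some $u\in\mathcal U_{1-b}$. Then every profile that puts mass $q$ on row $1-b$ has gap at least $q\kappa\gamma/(2(1-\gamma))$.*

*Proof.* Against pass both rows yield zero, which gives the first claim. For the second, player 1 can lower player 2's value to at most zero, and player 2 can raise it to at least $q\kappa\gamma/(1-\gamma)$. Their two gains sum to at least this amount. ∎

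**Proof of Theorem 3.3.** Put $p=d-1$ and $\theta^*=(1,z)$, with $z$ uniform in $\{\pm1\}^p$. For a sign vector $w$ let $u_w=(-1/4,\,w/(2p))$, so that

$$\langle u_w,\theta^*\rangle=\frac{\langle w,z\rangle}{2p}-\frac14.$$

Draw $b$ uniformly, and draw $w$ uniformly subject to $\langle w,z\rangle\le p/2$. Take $\mathcal U_b=\{u_w\}$ and $\mathcal U_{1-b}=\{u_z\}$, and demonstrate $(b,\text{pass})$. By Lemma C.1, $\mathcal F$ is a function of $w_1,\dots,w_m$.

By Hoeffding's inequality, removing the conditioning from all $m+1$ draws changes the joint law by at most $(m+1)e^{-p/8}\le1/6$ in total variation. Without the conditioning, $\mathcal F$ and the new environment are jointly independent of the new $b$. The learner then puts mass at least $1/2$ on row $1-b$ with probability at least $1/2$.

Under the true law this probability is at least $1/3$. Apply Lemma C.1 with $\kappa=1/4$ and fix a suitable $z$. ∎

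**Proof of Theorem 3.5.** Let $c\ge0$ be the largest integer with $2^{c+1}+3\le N$. Put

$$k=2^c,\qquad g=\lfloor\log_2(1/(8\varepsilon))\rfloor\ge1,\qquad H=c+g,\qquad J=\lfloor d/3\rfloor.$$

Then $\log_2(N/\varepsilon)\le H+7\le8H$.

*Parameters.* Divide $\theta^*$ into $J$ blocks of the form $(1,x,x^2)$, where $x=0.x_1\cdots x_H1$ in binary. Set any remaining coordinates to zero. The number $x$ begins with a word $\omega$ of length at most $H$ exactly when it lies in the corresponding open dyadic interval $(\alpha,\beta)$, that is, when $-(x-\alpha)(x-\beta)>0$. So there is a unit vector $u_\omega$, supported on the block, with $\langle u_\omega,\theta^*\rangle>0$ exactly when $x$ begins with $\omega$.

*Environments.* A *query* consists of a block, a level $h\in\{1,\dots,H\}$ and a word $\omega$ of length $\max(0,h-1-c)$. Its list $\mathcal U_b$ contains $u_{\omega'}$ for each word $\omega'$ of length $h$ that begins with $\omega$ and ends with $1-b$. There are at most $k$ such words.

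Call the query *active* if $x$ begins with $\omega$. In an active query only row $x_h$ is safe. In any other query both rows are safe.

Each block has $c+2^g-1\le H2^g$ queries, exactly $H$ of which are active. Give every query probability $p=8\varepsilon/(JH)$. The total is at most $8\varepsilon2^g\le1$. Put the remaining mass on the environment with zero lists and demonstration $(0,\text{pass})$.

*A random instance.* Give each query $q$ an independent uniform bit $y(q)$. In each block define $x_h$ recursively as the bit of the active query at level $h$. This is well defined because that query is determined by earlier digits. Row $y(q)$ is then safe in every query, and the experts play $(y(q),\text{pass})$.

Suppose $m\le1/(2p)$. Each query is absent from the sample with probability at least $1/2$, independently of the bits. Whether it is active depends only on bits at lower levels. Thus, given that $q$ is active and absent, $y(q)$ is uniform and independent of the data. By Lemma C.1, the learner fails on $q$ with conditional probability at least $1/2$.

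Let $W$ be the part of the error contributed by active queries. Then $\mathbb EW\ge pJH/4=2\varepsilon$ and $W\le8\varepsilon$. Hence $\Pr[W>\varepsilon]\ge1/7>\delta$, and the same holds for some fixed choice of bits. Correctness therefore requires

$$m>\frac{JH}{16\varepsilon}.$$

*Confidence.* Let $\theta^*=\pm e_1$. Give mass $4\varepsilon$ to the environment with $\mathcal U_0=\{e_1\}$ and $\mathcal U_1=\{-e_1\}$, and the rest to the zero environment. The first is unseen with probability $(1-4\varepsilon)^m\ge e^{-8\varepsilon m}$. The data then carry no information about the sign, and every rule has error at least $2\varepsilon$ for one sign. So $\delta\ge e^{-8\varepsilon m}/2$. The two bounds together prove the theorem. ∎

**Proof of Proposition 3.7.** By negation it suffices to learn a CNF with $k$ clauses on $\{0,1\}^p$. For a suitable $\theta_r$, clause $r$ is violated exactly when $\langle\theta_r,(1,x)\rangle>0$. Put $\theta^*=(\theta_1,\dots,\theta_k)$. Let $\mathcal U(x)$ contain, for each $r$, the vector $(1,x)/(p+1)$ placed in block $r$. A row with list $\mathcal U(x)$ is safe exactly when $x$ is a positive example.

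If either label has probability below $1/10$, a constant is a weak predictor. Otherwise we can efficiently sample both conditional distributions. Pair a positive with a negative example in random order, demonstrate the positive row and pass, and learn a rule $f$ with error at most $1/10$.

To classify $x$, draw $x'$ from the equal mixture of the two conditional distributions and pair it with $x$ in random order. Sample a row from $f$, and answer positive if it is the row of $x$. If the labels differ, the error is at most $1/10$. If they agree, it is $1/2$ by symmetry. The total error is at most $3/10$, and boosting [Schapire, 1990] completes the reduction. ∎

## D Proofs for Section 4

Write $a$ for player $i$'s action and $b$ for the opponents' joint action. Let $\nu_k=\pi_k^{-i}$, and let $\bar P_k(\cdot|s,a)=\sum_b\nu_k(b|s)P_k(\cdot|s,a,b)$ be the induced kernel.

Subtracting two copies of (2) shows that $R^i+\Delta$, with $\Delta\in\mathcal R^i$, explains the observations exactly when there are $U_1,\dots,U_K\in\mathbb R^{\mathcal S}$ such that

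$$\sum_b\nu_k(b|s)\Delta(s,a,b)=U_k(s)-\gamma_k\sum_{s'}\bar P_k(s'|s,a)U_k(s')\quad\text{for all }k,s,a.\tag{5}$$

Constant $\Delta$ always gives a solution, and $\Delta=0$ forces $U_k=0$ by contraction. Identification therefore means that (5) has a one-dimensional solution space.

**Proof of Theorem 4.1(a).** Put $L=K-B$. System (5) has $SAB+KS$ unknowns and $KSA$ equations. Its solution space thus has dimension at least $S(B-L(A-1))$, which is at least 2 if $L(A-1)<B$.

Next take $\Delta(s,a,b)=f_s(b)$ with $f_s\in\Phi^i$. This solves (5) with constant $U_k$ whenever $\langle\nu_k(s),f_s\rangle$ is independent of $s$ for each $k$. These solutions have dimension at least $SB-K(S-1)=B-L(S-1)$, which is at least 2 if $L(S-1)<B-1$. One of the two cases holds whenever $K<K_i^*$. ∎

### D.1 The rank problem

**Lemma D.1.** *Let $K\ge K_i^*$. System (5) has a one-dimensional solution space:*

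*(i) for almost every choice of product policies $\nu_k$ and induced kernels $\bar P_k$;*

*(ii) for almost every choice of product policies $\nu_k$ and one common kernel $P$, if $\Phi^i$ is a proper subspace and all $\gamma_k$ are equal.*

Part (ii) proves Theorem 4.2.

*Proof.* The conclusion says that some minor of a fixed size is nonzero. These minors are polynomials in the individual policies and the kernels. It thus suffices to find one example in the affine hull of the parameter set. In particular, kernels may have negative entries as long as their rows sum to one.

With $L=K-B$, we have $L(A-1)\ge B$ and $L(S-1)\ge B-1$.

*Step 1: policies.* Choose pure profiles $b_1,\dots,b_B$ such that evaluation at them is an isomorphism $\Phi^i\to\mathbb R^B$. For $j\le B$, let $\nu_j$ play $b_j$ in every state. The remaining policies define $L\times B$ matrices $\alpha(s)$ by

$$\langle\nu_{B+l}(s),f\rangle=\sum_j\alpha_{lj}(s)f(b_j)\qquad(f\in\Phi^i).$$

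Their rows sum to one. Let $\mathcal S_0=\mathcal S$ if $A\ge3$, and let $\mathcal S_0$ consist of two states if $A=2$. In both cases $L(|\mathcal S_0|-1)\ge B-1$. We choose the remaining policies fully mixed and such that:

- **(G1)** Any $\min(L,B)$ columns of each $\alpha(s)$ are independent.
- **(G2)** If $\alpha(s)u=u'$ for all $s\in\mathcal S_0$, then all coordinates of $(u,u')\in\mathbb R^B\times\mathbb R^L$ are equal.

These are finitely many maximal-rank conditions, so it suffices to give a separate example for each. For a set of columns in (G1), use the corresponding pure profiles as rows. For (G2), let all $L$ policies play $b_1$ at one state of $\mathcal S_0$, and distribute $b_2,\dots,b_B$ over the other $L(|\mathcal S_0|-1)$ positions.

*Step 2: eliminating $\Delta$.* Fix a state $s_1$ and write $U_k=\frac{u_k}{1-\gamma_k}\mathbf 1+w_k$ with $w_k(s_1)=0$. The right side of (5) becomes $u_k+\langle g_k(s,a),w_k\rangle$, where

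$$g_k(s,a)_{s'}=\mathbf 1\{s=s'\}-\gamma_k\bar P_k(s'|s,a)\qquad(s'\ne s_1).$$

As $\bar P_k$ ranges over signed kernels, $g_k$ is arbitrary. The first $B$ environments determine $\Delta$. Writing $u'_l=u_{B+l}$ and $w'_l=w_{B+l}$, the other equations become

$$u'_l+\langle g_{B+l}(s,a),w'_l\rangle=\sum_{j\le B}\alpha_{lj}(s)\big(u_j+\langle g_j(s,a),w_j\rangle\big).\tag{6}$$

We need this system in $KS$ unknowns to have rank $KS-1$.

*Step 3: choosing the $g_k$.* Fix an action $a_1$ and arbitrary nonzero numbers $t_l(s)$. Define $G$ by $\langle G(s,a),w\rangle=\mathbf 1\{a=a_1\}w(s)$, and set $g_{B+l}(s,a)=t_l(s)G(s,a)$.

The columns of (6) lie in the space $Y$ of functions $\mathcal S\times\mathcal A^i\to\mathbb R^L$. They are of three kinds.

- The columns of $(u,u')$ span $Z=\{(s,a)\mapsto\alpha(s)u-u'\}$. By (G2), $\dim Z=K-1$, and restriction to $\mathcal S_0$ is injective on $Z$.
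- The columns of $w'$ form a basis of the space $X$ of functions supported on $a=a_1$, $s\ne s_1$. Thus $\dim X=L(S-1)$. Elements of $Z$ do not depend on $a$, so $X\cap Z=0$.
- Each of the $S-1$ columns of $w_j$ can be chosen freely in $W_j=\{y:y(s,a)\in\mathbb R\,\alpha_{\cdot j}(s)\text{ for all }s,a\}$.

We must choose the last $B(S-1)$ columns to be independent modulo $X+Z$. Apply Lemma E.3 to $S-1$ copies of each $W_j$ in the quotient. It suffices to show that, for every $T\subseteq\{1,\dots,B\}$, the space $W_T=\sum_{j\in T}W_j$ has dimension at least $|T|(S-1)$ modulo $X+Z$.

If $|T|\ge L$, then $W_T=Y$ by (G1). Since $AL\ge K$, its dimension in the quotient is

$$SAL-(K-1)-L(S-1)\ge B(S-1)+1.$$

If $|T|<L$, then $\dim W_T=SA|T|$. Suppose $x+z\in W_T$ with $x\in X$ and $z\in Z$. Evaluating at an action $a\ne a_1$ shows that $z\in W_T$, and hence $x\in W_T$. Moreover,

$$\dim(X\cap W_T)=(S-1)|T|,\qquad\dim(Z\cap W_T)\le|\mathcal S_0||T|.$$

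The dimension in the quotient is therefore at least $(SA-S+1-|\mathcal S_0|)|T|$. The coefficient equals $S-1$ when $A=2$ and is at least $S+1$ when $A\ge3$.

So suitable $g_1,\dots,g_B$ exist, and (6) has rank $KS-1$. This proves (i).

*Step 4: one kernel.* With a common kernel, $g_k(s,a)=\sum_b\nu_k(b|s)g(s,a,b)$, where the vectors $g(s,a,b)$ are arbitrary. Since $\Phi^i$ is proper, there is a profile $b_0\notin\{b_1,\dots,b_B\}$. Apply Step 3 with $t_l(s)=\nu_{B+l}(b_0|s)>0$ to obtain $g_1,\dots,g_B$. Set

$$g(\cdot,\cdot,b_j)=g_j\quad(1\le j\le B),\qquad g(\cdot,\cdot,b_0)=G/\tau,$$

and set $g=0$ at all other profiles. The first $B$ environments have the required $g_j$, while $\tau g_{B+l}\to t_lG$ as $\tau\to0$. After we multiply the columns of $w'$ by $\tau$, the matrix of (6) converges to that of Step 3. It therefore has rank $KS-1$ for small $\tau>0$. ∎

### D.2 Opponents in equilibrium

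**Proof of Theorem 4.1(b).** Fix $R$ and first consider one environment. Let $x=(\nu,\bar P)$ consist of fully mixed opponent policies and a strictly positive induced kernel.

These data define an MDP for player $i$. Its regularized optimal policy $\mu(x)$ is unique and smooth in $x$. Indeed, the derivative of the soft Bellman operator is $\gamma$ times a stochastic matrix, so the implicit function theorem applies.

Under $(\mu(x),\nu)$, the state chain and the expected rewards depend only on $x$. Policy evaluation thus gives smooth regularized values $V^j(x)$ for all players. Let $O$ be the open set on which $V^j(x)$ is nonconstant for every $j\ne i$.

Let $\mathcal P$ be the affine space of signed joint-action kernels. Define a smooth map $\Psi$ on $O\times\mathcal P$ with the following components.

- For each $(s,a)$, the zero-sum vector
$$\Psi_0(s,a)=\sum_b\nu(b|s)P(\cdot|s,a,b)-\bar P(\cdot|s,a).$$
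- For each $j\ne i$ and $s$, the class $\Psi_j(s)$ modulo constants of
$$a^j\mapsto\mathbb E\big[R^j+\gamma PV^j(x)\,\big|\,s,a^j\big]-\lambda\log\nu^j(a^j|s),$$
where the other actions follow $(\mu(x),\nu)$.

The target has dimension $SA(S-1)+S\sum_{j\ne i}(|\mathcal A^j|-1)=\dim O$. Every QRE of a strictly positive kernel with nonconstant opponent values gives a zero of $\Psi$.

We claim that the derivative of $\Psi$ in $P$ is onto. Since $V^j(x)$ is nonconstant, there is a zero-sum vector $v_j\in\mathbb R^{\mathcal S}$ with $\langle v_j,V^j(x)\rangle=1$. Perturb each row of $P$ by $h(s,a^j)v_j$, where $h(s,\cdot)$ has mean zero under $\nu^j(s)$. Players randomize independently, so this leaves $\Psi_0$ and every $\Psi_{j'}$ with $j'\ne j$ unchanged. It changes $\Psi_j$ by $\gamma h$, which is arbitrary modulo constants. Perturbations depending only on the state and player $i$'s action change $\Psi_0$ arbitrarily. This proves the claim.

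It follows that $\mathcal M=\Psi^{-1}(0)$ is a smooth manifold of dimension $\dim\mathcal P$. Its projection to $O$ is a submersion, because every variation of $x$ can be compensated by a variation of $P$.

Form $\mathcal M_k$ and $O_k$ for each $\gamma_k$. By Lemma D.1(i), the non-identifying tuples form a null set in $\prod_kO_k$. Its preimage under a submersion is null in $\prod_k\mathcal M_k$. A smooth map between manifolds of equal dimension sends null sets to null sets, so the projection of this preimage to $\mathcal P^K$ is null.

That projection contains every tuple of strictly positive kernels for which some admissible selection fails to identify $R^i$. Kernels with a zero entry also form a null set. ∎

**Proof of Theorem 4.1(c).** Fix $P$, $\gamma$ and a player $j$. Consider all $(R,\pi,V^1,\dots,V^n)$ that satisfy (2) with $V^j$ constant.

There are $S\sum_l|\mathcal A^l|$ equations. Their derivative in $R$ is onto, because $\mathcal R^l$ contains every function of $(s,a^l)$. The policies and values contribute $S\sum_l(|\mathcal A^l|-1)+nS-(S-1)$ variables. The solutions therefore form a manifold of dimension $\dim\prod_l\mathcal R^l-(S-1)$, whose projection to reward space is null.

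The exceptional set of pairs $(R,P)$ is the projection of a $\sigma$-compact set, so it is measurable. Fubini's theorem and a union over players and environments finish the proof. ∎

## E Technical results

**Lemma E.1** (Dudley [1978] and Sauer's lemma). *For affine functions $f_1,\dots,f_q$ on $\mathbb R^d$ with $q\ge d$, the vector $(\mathbf 1\{f_r(\theta)>0\})_{r\le q}$ takes at most $(eq/d)^d$ values.*

**Lemma E.2.** *Let $X_t\in[0,1]$ be a finite adapted sequence with conditional means $\mu_t$ given the past. Each of the following holds with probability at least $1-\delta$:*

$$\sum X_t\le2\sum\mu_t+\ln\frac1\delta,\qquad\sum\mu_t\le2\sum X_t+2\ln\frac1\delta.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_t-2\mu_t)$ and $\exp\sum(\mu_t/2-X_t)$ are supermartingales starting at 1. Apply Markov's inequality. ∎

**Lemma E.3** (Rado [1942]). *Subspaces $W_1,\dots,W_q$ of a finite-dimensional vector space admit linearly independent representatives $w_j\in W_j$ if and only if $\dim\sum_{j\in T}W_j\ge|T|$ for every $T\subseteq\{1,\dots,q\}$.*
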